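# Characteristic Sets and Compactness for Patterns with Repeated Variables within Unions of Regular Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is $r$-regular if no variable occurs in it more than $r$ times. Let $P$ be a finite set of $r$-regular patterns, and $Q$ a set of at most $k$ regular patterns, over an alphabet $\Sigma$. Let $S_n(P)$ consist of the strings obtained from $P$ by replacing variables with nonempty strings of length at most $n$. We prove that (i) $S_2(P)\subseteq L(Q)$, (ii) the syntactic containment $P\sqsubseteq Q$ and (iii) the semantic containment $L(P)\subseteq L(Q)$ are equivalent whenever $\sharp\Sigma\ge\max\{2rk-1,\,rk+2\}$. This bound is best possible for all $r$ and $k$. Sato, Mukouchi and Zheng treated the case $r=1$.

With $S_1(P)$ in place of $S_2(P)$, the exact bound is $2rk+1$. If the patterns in $Q$ have no adjacent variables, or if erasing substitutions are allowed, the exact bound for the equivalence of (ii) and (iii) is $rk+2$.

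Under the hypothesis of the main theorem, containment is decidable in polynomial time. With $2rk-2$ letters, we show that non-containment is W[1]-hard in the parameter $k$ for each fixed $r$, including $r=1$.

## 1 Introduction

Patterns, introduced by Angluin[1], are strings over an alphabet $\Sigma$ of constants and a set of variables. The language $L(p)$ of a pattern $p$ consists of the strings that arise when each variable is replaced, at all of its occurrences, by one nonempty constant string. For instance, $L(xaxy)=\{uauv\mid u,v\in\Sigma^+\}$. A pattern is regular if it repeats no variable, and $r$-regular if each variable occurs at most $r$ times (cf. Gao[6]). A finite set $P$ of patterns describes the union $L(P)$ of their languages.

A learner that works from positive data often has to compare such languages. An easy sufficient condition for $L(P)\subseteq L(Q)$ is that each pattern of $P$ be an instance of a pattern of $Q$, written $P\sqsubseteq Q$. When this condition is also necessary, one speaks of compactness. Arimura et al.[3] used compactness to learn unions of pattern languages efficiently. It cannot hold for all patterns, since containment is undecidable (Jiang et al.[7]; see Freydenberger and Reidenbach[5] for fixed alphabets).

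For sets of at most $k$ regular patterns, compactness depends on the size of the alphabet. Arimura and Shinohara[2] established it for $\sharp\Sigma\ge 2k+1$. Sato, Mukouchi and Zheng[8] found the exact bound, which is $2k-1$ for $k\ge3$ and $4$ for $k=2$. Their main theorem says more: it suffices to test the finite set $S_2(P)$ given by substitutions of length at most two. Taketa et al.[10] later corrected an error in its proof, and obtained the bound $k+2$ for regular patterns without adjacent variables. Uemura and Sato[11] obtained the bound $k+2$ for erasing regular patterns. In these results the patterns on both sides of the containment are regular.

In this paper we remove the assumption that $P$ is regular. Put
$$\tau(m)=\max\{2m-1,\ m+2\},$$
so that $\tau(1)=3$, $\tau(2)=4$ and $\tau(m)=2m-1$ for $m\ge 3$. Let $P$ be a finite set of $r$-regular patterns and $Q$ a set of at most $k$ regular patterns. We prove that $S_2(P)\subseteq L(Q)$, $P\sqsubseteq Q$ and $L(P)\subseteq L(Q)$ are equivalent if $\sharp\Sigma\ge\tau(rk)$ (Theorem 11), and that no smaller alphabet suffices (Theorem 13). Thus the threshold depends only on the product $rk$, and the substitution length two does not grow with $r$. The regularity of $Q$ cannot be dropped over any finite alphabet (Example 3). The other known bounds, $2k+1$ and $k+2$, become the exact bounds $2rk+1$ and $rk+2$ (Theorems 6 and 14).

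The new difficulty is that a constant block of a pattern in $Q$ may overlap several occurrences of one variable. The context of an occurrence then changes with the string substituted for it. Our proofs of sufficiency deal with this directly and use none of the lemmas of [8] or [10]. The counter-examples come from those of [8], by a construction that trades members of $Q$ for repetitions in $P$.

Finally, compactness gives a polynomial time test for containment. One may ask whether some other efficient test exists just below the threshold. We show that with $2rk-2$ letters, where $r$ is fixed and $k$ is part of the input, there is none unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem 16). For $r=1$ this shows that the alphabet bound in the algorithmic result of [8, Corollary 25] is optimal under the same assumption.

## 2 Patterns with Repeated Variables

Let $\Sigma$ be a finite alphabet of $\sigma=\sharp\Sigma\ge2$ *letters*, and $X$ an infinite set of variables disjoint from $\Sigma$. A *pattern* is a nonempty string over $\Sigma\cup X$. A *substitution* is a homomorphism that fixes the letters and maps variables to patterns. It is therefore nonerasing; erasing substitutions are considered only in Theorem 14. We write $p\preceq q$ if $p=q\theta$ for some substitution $\theta$, and put $L(q)=\{w\in\Sigma^+\mid w\preceq q\}$.

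For finite sets $P,Q$ of patterns, let $L(P)=\bigcup_{p\in P}L(p)$. We write $P\sqsubseteq Q$ if each $p\in P$ satisfies $p\preceq q$ for some $q\in Q$. A pattern $p$ *escapes* $Q$ if $p\not\preceq q$ for all $q\in Q$. For a constant string this means $p\notin L(Q)$.

We denote by $\mathcal P_r^+$ the class of nonempty finite sets of $r$-regular patterns. The class of nonempty sets of at most $k$ regular patterns is $\mathcal{RP}^k$, and $\mathcal{RPL}^k$ is the class of their languages. Throughout, $r,k\ge1$. The set $S_n(P)$ consists of all $p\theta$ such that $p\in P$ and $\theta$ maps each variable to a constant string of length at most $n$.

**Definition 1.** A finite subset $S$ of a language $L$ is a *characteristic set* for $L$ within a class $\mathcal L$ if every member of $\mathcal L$ that contains $S$ contains $L$. We say that *$(r,k)$-compactness* holds if $L(P)\subseteq L(Q)$ implies $P\sqsubseteq Q$ for all $P\in\mathcal P_r^+$ and $Q\in\mathcal{RP}^k$.

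For a string $w$, we write $w[i]$ for its $i$-th symbol and $w[i..j]$ for the factor from position $i$ to position $j$. We shall eliminate variables one at a time. With a variable $x$ fixed, $\rho(z)$ denotes the string $\rho$ with every $x$ replaced by $z$. Strings may also contain two end markers $\vdash$ and $\dashv$, which lie outside $\Sigma\cup X$.

**Definition 2.** A *constraint* is a pair $(\rho,w)$ of strings such that $w$ is nonempty, does not contain $x$, and is not a factor of $\rho$. Its *holes* are the occurrences of $x$ in $\rho$. A *system* is a finite list of constraints. A string $z\in\Sigma^+$ is a *solution* of the system if $w$ is not a factor of $\rho(z)$ for any of its constraints $(\rho,w)$.

An occurrence of $w$ in $\rho(z)$ *meets* a hole if it shares a position with the copy of $z$ placed there. Every occurrence meets some hole, because $w$ is not a factor of $\rho$. An occurrence is *simple* if it meets exactly one hole.

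The next lemma rests on the usual leftmost matching of regular patterns (cf. Shinohara[9]).

**Lemma 3.** *Let $x$ occur $n$ times in a pattern $p$, and let $q$ be a regular pattern with $p\not\preceq q$. There is a system with at most $n$ holes such that:*

*(i) every solution $z$ of length one satisfies $p(z)\not\preceq q$;*

*(ii) if the system has exactly $n$ holes, every solution $z$ satisfies $p(z)\not\preceq q$.*

*If $q$ has no adjacent variables, the system can be chosen with exactly $n$ holes.*

*Proof.* Write ${\vdash}q{\dashv}=w_0Y_1w_1\cdots Y_tw_t$, where each $w_j$ is nonempty and free of variables, and $Y_j$ consists of $g_j\ge1$ variables. Put $g_0=0$. Since $q$ is regular, a pattern $p'$ satisfies $p'\preceq q$ exactly when ${\vdash}p'{\dashv}$ contains $w_0,\dots,w_t$ in this order, with at least $g_j$ symbols between $w_{j-1}$ and $w_j$.

This can be tested greedily. At stage $j$, skip $g_j$ symbols, and then read to the end of the first occurrence of $w_j$ in the remaining text. The test is correct because, by induction on $j$, its occurrence of $w_j$ ends no later than that of any valid placement.

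On ${\vdash}p{\dashv}$ the test fails at some stage $f$. This gives a factorization
$${\vdash}p{\dashv}=(\gamma_0\rho_0c_0)\cdots(\gamma_{f-1}\rho_{f-1}c_{f-1})\,\gamma_f\rho_f .$$
Here $\gamma_j$ is the part skipped at stage $j$, and $w_j$ is not a factor of $\rho_j$. For $j<f$, $c_j$ is one symbol and $w_j$ is a suffix of $\rho_jc_j$. If the text runs out during the last skip, then $|\gamma_f|<g_f$ and $\rho_f$ is empty. We take the system of all $(\rho_j,w_j)$ with $0\le j\le f$.

Let $z$ be a solution with $|\gamma_j(z)|=|\gamma_j|$ for all $j$. Then $w_j$ is not a factor of $\rho_j(z)$, and for $j<f$ it is still a suffix of $\rho_j(z)c_j$. So the test on ${\vdash}p(z){\dashv}$ follows the same factorization and fails at stage $f$. The condition on lengths holds if $|z|=1$. It also holds if there are $n$ holes, since then no $\gamma_j$ contains $x$. This proves (i) and (ii).

If $q$ has no adjacent variables, then $|\gamma_j|\le1$ for all $j$. Whenever $\gamma_j=x$, use the constraint $(x\rho_j,w_j)$ instead of $(\rho_j,w_j)$. The system now has $n$ holes. For a solution $z$, such a stage skips the first letter of $z$ and finds no $w_j$ in the rest of $z\rho_j(z)$. Hence it again ends at $c_j$, or fails if $j=f$. □

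## 3 $S_1(P)$ as a Characteristic Set under Repetition

We begin with substitutions of single letters. The following lemma takes the place of [8, Lemma 10], and allows any number of holes.

**Lemma 4.** *Let $(\rho,w)$ be a constraint. Let $z_1,z_2,z_3\in\Sigma^+$ have equal length, with no letter common to two of them. Let $t$ be a position in the image of a hole. Then some $\rho(z_i)$ has no occurrence of $w$ containing position $t$.*

*Proof.* The strings $T_i=\rho(z_i)$ have equal length and agree outside the images of the holes. Suppose that each $T_i$ has such an occurrence, in which position $l_i$ of $w$ lies at $t$. Then
$$T_i[t+s]=w[l_i+s]\qquad\text{whenever }1\le l_i+s\le|w|.$$
The letter $c_i=w[l_i]$ belongs to $z_i$. So the $c_i$ are distinct, and we may assume $l_1<l_2<l_3$. Put $l=l_1+l_3-l_2$, which lies between $l_1$ and $l_3$.

We have $T_2[t+l_1-l_2]=c_1$. Since $c_1$ does not occur in $z_2$, this position is outside the images of the holes. Hence $w[l]=T_3[t+l_1-l_2]=c_1$. In the same way, $T_2[t+l_3-l_2]=c_3$ gives $w[l]=T_1[t+l_3-l_2]=c_3$. This contradicts $c_1\ne c_3$. □

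For a hole $h$ of a constraint $(\rho,w)$, a *witness* for a letter $c$ at $h$ is an occurrence of $w$ in $\rho(c)$ that meets $h$. Let $D_h$ be the set of letters that have a witness at $h$.

**Lemma 5.** *Every hole $h$ satisfies $\sharp D_h\le2$, and a letter is a solution of a system exactly when it lies in no $D_h$. In particular, a system with $m$ holes has a solution of length one if $\sigma>2m$.*

*Proof.* The bound is Lemma 4 for strings of length one. The rest follows because every occurrence of $w$ in $\rho(c)$ meets a hole. □

**Theorem 6.** *Let $\sharp\Sigma\ge2rk+1$. For $P\in\mathcal P_r^+$ and $Q\in\mathcal{RP}^k$, these conditions are equivalent:*

*(i) $S_1(P)\subseteq L(Q)$, (ii) $P\sqsubseteq Q$, (iii) $L(P)\subseteq L(Q)$.*

*Proof.* The implications from (ii) to (iii) and from (iii) to (i) are immediate. Suppose that (ii) fails, so that some $p\in P$ escapes $Q$.

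If $p$ contains a variable $x$, join the systems that Lemma 3 gives for the members of $Q$. The result has at most $rk$ holes, so some letter $c$ solves it by Lemma 5. Then $p(c)$ escapes $Q$, is $r$-regular, and has one variable fewer. Repeating this step yields a string of $S_1(P)$ outside $L(Q)$. □

To show that the bound is exact, we convert examples with $rk$ patterns on the right into examples with $k$. The idea of letting one pattern express a disjunction is familiar from the undecidability proofs in [5, 7]. Here that pattern has to remain regular.

Call a regular pattern $q$ *open* if it begins and ends with a variable. In that case $p\preceq q$ implies $\alpha p\beta\preceq q$ for all strings $\alpha,\beta$ over $\Sigma\cup X$.

**Lemma 7.** *Let $p$ be a regular pattern, and let $Q\in\mathcal{RP}^{rk}$ consist of open patterns. There are an $r$-regular pattern $p'$ with the same variables as $p$ and a set $Q'\in\mathcal{RP}^k$ such that, for every substitution $\theta$:*

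*(i) if $p'\theta$ escapes $Q'$, then $p\theta$ escapes $Q$;*

*(ii) the converse holds if $\theta$ maps each variable to a single symbol.*

*For fixed $r$, they can be computed in polynomial time. If no pattern in $Q$ has adjacent variables, the same is true of $Q'$.*

*Proof.* We first combine two lists $(p^1;q^1_1,\dots,q^1_k)$ and $(p^2;q^2_1,\dots,q^2_k)$ in which all $q^j_i$ are open. Rename variables so that $q_i^1$ and $q_i^2$ have none in common. Let $u$ be a concatenation of one shortest string from each $L(q_i^j)$. By openness, $u$ belongs to all these languages. Take distinct letters $a,b$ and put
$$N=1+\max\{|p^1|,|p^2|,|u|\},\qquad f=ba^Nb,$$
$$p^0=p^1fufp^2,\qquad q^0_i=q_i^1fq_i^2 .$$
Each $q^0_i$ is regular and open.

If $p^1\theta\preceq q_i^1$, then $p^0\theta\preceq q^0_i$, because $uf(p^2\theta)\preceq q_i^2$. If $p^2\theta\preceq q_i^2$, the same conclusion follows from $(p^1\theta)fu\preceq q_i^1$.

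Conversely, let $\theta$ map variables to single symbols. By the choice of $N$, the string $f$ occurs in $p^0\theta$ only at the two displayed places. Suppose $p^0\theta\preceq q^0_i$. If the displayed $f$ of $q^0_i$ is matched to the first place, then $p^1\theta\preceq q_i^1$. Otherwise $p^2\theta\preceq q_i^2$.

Now arrange $Q$, with repetitions if necessary, in $r$ lists of $k$ patterns, and put $p$ at the head of each. Combining these lists one after another gives $p'$ and $Q'$. Each of the $r-1$ steps takes polynomial time and creates no adjacent variables. □

*Example 1.* We use the strings of [8, Example 1]. For distinct letters $a_1,b_1,\dots,a_n,b_n$, put
$$v_n=\varepsilon,\qquad v_{i-1}=v_ib_ia_iv_i\ \ (2\le i\le n),\qquad s_i=a_iv_ib_i,\qquad H(x)=a_1v_1xv_1b_1 .$$
For every letter or variable $c$,
$$s_i\text{ is a factor of }H(c)\iff c\in\{a_i,b_i\}.\tag{1}$$
For $i=1$ this is clear, since $v_1$ contains neither $a_1$ nor $b_1$. Let $i\ge2$. The string $v_1$ begins with $v_ib_i$ and ends with $a_iv_i$, which gives the implication from right to left. If $c\notin\{a_i,b_i\}$, then $a_i$ and $b_i$ occur in $H(c)$ only at the centres of disjoint, nonadjacent copies of $v_ib_ia_iv_i$. So at least $2|v_i|+1$ symbols separate an $a_i$ from any later $b_i$, and $s_i$ is not a factor.

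Let $n=\lfloor\sigma/2\rfloor$ and $p=b_1H(x)b_1$. Let $Q$ consist of the patterns $y_1s_iy_2$ and, if $\sigma$ is odd, the pattern $y_1cy_2$ for the remaining letter $c$. Then $\sharp Q=\lceil\sigma/2\rceil$. By (1), $p$ escapes $Q$, while $S_1(\{p\})\subseteq L(Q)$.

If $\sigma\le2rk$, Lemma 7 applies. By its part (ii) for the identity substitution, $p'$ escapes $Q'$. By its part (i), $S_1(\{p'\})\subseteq L(Q')$. Hence Theorem 6 fails whenever $2\le\sharp\Sigma\le2rk$. □

## 4 $S_2(P)$ and $(r,k)$-Compactness

A system with $m$ holes may exclude all letters when $\sigma\le 2m$. We show that a string of length two is then a solution, provided $\sigma\ge\tau(m)$.

Say that a pair $(a,b)$ of letters *avoids* a pair $(A,B)$ of symbols if
$$a\ne B,\qquad b\ne A,\qquad (a,b)\ne(A,B).$$

**Lemma 8.** *If $\sigma\ge m+2$, then for any pairs $(A_1,B_1),\dots,(A_m,B_m)$ of symbols, some pair of letters avoids them all.*

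*Proof.* Let $U=\Sigma\setminus\{B_1,\dots,B_m\}$ and $V=\Sigma\setminus\{A_1,\dots,A_m\}$. Their sizes $u,v$ are at least $2$. If the assertion fails, all $uv$ members of $U\times V$ appear in the list. Each letter outside $U\cup V$ is the first component of a further pair in the list. Thus
$$m\ge uv+\sigma-u-v=(u-1)(v-1)+\sigma-1\ge\sigma,$$
a contradiction. □

Suppose that an occurrence of $w$ in $\rho(z)$ starts at position $s$, and that the image of a hole starts at position $t$. We call $t-s+1$ the *offset* of the occurrence at that hole. A witness for a letter $c$ with offset $l$ satisfies $w[l]=c$. If $|z|=2$, an occurrence meets the hole exactly when its offset lies in $\{0,\dots,|w|\}$.

**Lemma 9.** *Let $h$ be a hole of a constraint $(\rho,w)$. Let $O_A$ and $O_B$ be witnesses at $h$ for distinct letters $A$ and $B$, with offsets $i$ and $j$ respectively, where $i<j$. Let $(a,b)$ avoid $(A,B)$, and suppose that an occurrence of $w$ in $\rho(ab)$ meets $h$ with offset $l$.*

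*(i) Suppose that $O_B$ is simple. If $O_A$ is simple or $a\ne A$, then $l<i$.*

*(ii) Suppose that $O_A$ is simple. If $O_B$ is simple or $b\ne B$, then $l\ge j$.*

*Consequently, if both witnesses are simple, no occurrence of $w$ in $\rho(ab)$ meets $h$.*

*Proof.* (i) Write $\rho=\alpha x\beta$, where the displayed $x$ is $h$. Put $d=j-i$ and $w[i..j]=AuB$. Since $O_B$ is simple, $\alpha$ ends with $Au$. The witness $O_A$ shows that $\beta(A)$ begins with $u$.

The strings $\rho(A)$ and $\rho(B)$ agree at every position of $O_B$ other than $h$. Comparing the two witnesses on their overlap, we get
$$w[t]=w[t+d]\qquad(1\le t\le|w|-d,\ t\ne i).$$
Hence every factor of $w$ of length $d$ that starts after position $i$ is a permutation of $w[i+1..j]=uB$.

If $l>j$, then $w[l-d..l-1]=Au$ is such a factor, which is impossible as $A\ne B$. If $l=j$, then $a=B$, which is excluded.

It remains to exclude $i\le l<j$. In that case write $u=u'u''$ with $|u''|=l-i$. Reading $w[i..j]$ from the occurrence in $\rho(ab)$ gives
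$$AuB=u''\,ab\,v,\tag{2}$$
where $v$ is the prefix of $\beta(ab)$ of length $|u'|$.

If $O_A$ is simple, then $\beta$ itself begins with $u$, so $v=u'$. By (2), $ab$ is then $AB$ or $BA$, and both are excluded.

If $a\ne A$, then neither $a$ nor $b$ equals $A$. Every $A$ in $v$ therefore comes from a constant among the first $|u'|$ symbols of $\beta$. These constants also appear in the prefix $u'$ of $\beta(A)$. So the right side of (2) contains at most as many $A$'s as $u$, whereas the left side contains one more. This proves (i).

(ii) Reverse all strings. This interchanges the roles of $A$ and $B$, and those of $a$ and $b$. The numbers $i,j,l$ become $|w|+1-j$, $|w|+1-i$ and $|w|-l$. Part (i) gives $|w|-l<|w|+1-j$, that is, $l\ge j$. □

**Lemma 10.** *If $\sigma\ge\tau(m)$, every system with $m$ holes has a solution of length at most two.*

*Proof.* Number the holes $1,\dots,m$, and assume that no letter is a solution. By Lemma 5 the sets $D_h$ cover $\Sigma$, and
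$$\sigma\le\sum_{h=1}^m\sharp D_h\le2m\le\sigma+1.\tag{3}$$
For each hole $h$ with $\sharp D_h=2$, we shall choose one witness for each of its two letters. Their offsets differ. We call the letter with the smaller offset $A_h$, and the other one $B_h$.

*Case 1: some $D_h$, say $D_m$, has at most one element.* By (3), $\sigma=2m-1$, the sets $D_h$ are pairwise disjoint, $D_m=\{C\}$ for some letter $C$, and all the other sets have two elements. Disjointness implies that every witness is simple. Also $m\ge3$, since $\sigma\ge m+2$.

Choose the witnesses arbitrarily, and consider
$$z_1=A_1B_2,\qquad z_2=A_2B_1,\qquad z_3=CC .$$
Each of these, read as a pair, avoids $(A_h,B_h)$ for every $h<m$. By Lemma 9, substituting it creates no occurrence that meets a hole $h<m$.

Suppose that none of the three strings is a solution, and let $(\rho,w)$ be the constraint containing hole $m$. Then each $\rho(z_t)$ has an occurrence of $w$ that meets hole $m$ and no other hole. If this occurrence contains just one of the two positions of that copy of $z_t$, carrying the letter $c$, then it begins or ends at that position. It therefore also yields an occurrence in $\rho(c)$ that meets hole $m$, and so $c=C$.

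Thus the occurrences for $z_1$ and $z_2$ contain both positions. All three occurrences then share a position in the image of hole $m$. This contradicts Lemma 4.

*Case 2: every $D_h$ has two elements.* If all witnesses are simple, choose them arbitrarily, and take $(a,b)$ avoiding all $(A_h,B_h)$ by Lemma 8. Then $ab$ is a solution by Lemma 9.

Otherwise, let $O$ be a witness that is not simple. Let it belong to the letter $C$ and the constraint $(\rho,w)$. By (3), $C$ lies in exactly two of the sets $D_h$, and every other letter lies in exactly one. So $O$ meets exactly two holes, and they are consecutive. Call them $1$ and $2$, from left to right. Choose $O$ as the witness for $C$ at both holes, and choose the other witnesses arbitrarily. These belong to letters other than $C$, so they are simple.

The other witness at hole $1$ does not reach hole $2$. It therefore lies to the left of $O$ and has the larger offset, so $A_1=C$. Symmetrically, $B_2=C$. Take $(a,b)$ avoiding all $(A_h,B_h)$ by Lemma 8. Then $a\ne C$ and $b\ne C$. By Lemma 9, substituting $ab$ creates no occurrence that meets a hole $h\ge3$.

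Let $i$ and $j$ be the offsets of $O$ at holes $1$ and $2$. Suppose that $w$ occurs in $\rho(ab)$, with offsets $l_1$ and $l_2$ at these holes. Since the holes are consecutive, $l_2=l_1+(j-i)+1$.

- If the occurrence meets hole $1$, Lemma 9(i) gives $0\le l_1\le i-1$. Then $0\le l_2\le j$, so it also meets hole $2$.
- If it meets hole $2$, Lemma 9(ii) gives $j\le l_2\le|w|$. Then $i-1\le l_1\le|w|$, so it also meets hole $1$.

The occurrence meets at least one of these holes, so both statements apply and $l_1=i-1$. But then $b=w[i]=C$, a contradiction. Hence $ab$ is a solution. □

We can now prove our main result.

**Theorem 11.** *Let $\sharp\Sigma\ge\max\{2rk-1,\,rk+2\}$. For $P\in\mathcal P_r^+$ and $Q\in\mathcal{RP}^k$, these conditions are equivalent:*

*(i) $S_2(P)\subseteq L(Q)$, (ii) $P\sqsubseteq Q$, (iii) $L(P)\subseteq L(Q)$.*

*Proof.* Let $p$ be an $r$-regular pattern that escapes $Q$, and let $x$ be a variable of $p$. As in Theorem 6, it suffices to find $z\in\Sigma^+$ with $|z|\le2$ such that $p(z)$ escapes $Q$. Join the systems of Lemma 3 for the members of $Q$, and let $m\le rk$ be the total number of holes.

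If $m<rk$, then $2m\le2rk-2<\sigma$. Lemma 5 gives a solution of length one, and Lemma 3(i) applies.

If $m=rk$, then $x$ occurs exactly $r$ times in $p$, and each of the joined systems has exactly $r$ holes. Lemma 10 gives a solution of length at most two, and Lemma 3(ii) applies to every member of $Q$. □

Let $P^\circ$ be the set of regular patterns obtained from $P$ by giving each occurrence of a variable a name of its own.

**Corollary 12.** *Let $\sharp\Sigma\ge\tau(rk)$ and $P\in\mathcal P_r^+$. Within $\mathcal{RPL}^k$, the set $S_2(P)$ is characteristic for both $L(P)$ and $L(P^\circ)$. If moreover $\sharp P\le k$, then $L(P^\circ)$ is the least member of $\mathcal{RPL}^k$ containing $L(P)$.*

*Proof.* We have $S_2(P)\subseteq L(P)\subseteq L(P^\circ)$. Let $Q\in\mathcal{RP}^k$ and $S_2(P)\subseteq L(Q)$. Then $P\sqsubseteq Q$ by Theorem 11. The matching criterion in the proof of Lemma 3 ignores the names of variables, so $P^\circ\sqsubseteq Q$. Hence $L(P^\circ)\subseteq L(Q)$, and all the assertions follow. □

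To see that the bound in Theorem 11 is exact, we need one more example. It extends [8, Example 2] to any alphabet.

*Example 2.* Let $\Sigma=\{a,b,c_1,\dots,c_{\sigma-2}\}$ and $p=baxbb$. Let $Q$ consist of $y_1aby_2$ and the patterns $y_1c_iy_2$. Then $\sharp Q=\sigma-1$, and $p$ escapes $Q$. For every $z\in\Sigma^*$, the string $azb$ contains $ab$ or some $c_i$. Hence $L(p)\subseteq L(Q)$. □

**Theorem 13.** *For all $r,k\ge1$, $(r,k)$-compactness holds if and only if $\sharp\Sigma\ge\max\{2rk-1,\,rk+2\}$. Below this bound it fails for a set $P$ consisting of one pattern in one variable.*

*Proof.* Sufficiency is part of Theorem 11. If $\sigma<\tau(rk)$, then $\sigma\le rk+1$ or $\sigma\le2rk-2$.

In the first case, take $p$ and $Q$ from Example 2. In the second case, take them from Example 1, and add the pattern $y_1y_2\cdots y_{|p|+1}$ to $Q$. This pattern does not have $p$ as an instance, but it covers $p(z)$ whenever $|z|\ge2$. The enlarged set has $\lceil\sigma/2\rceil+1\le rk$ members.

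In both cases $Q$ consists of at most $rk$ open patterns, $p$ escapes $Q$, and $L(p)\subseteq L(Q)$. By Lemma 7, $p'$ escapes $Q'$ and $L(p')\subseteq L(Q')$. □

A standard pigeonhole argument shows that repetition cannot also be allowed on the right.

*Example 3.* Let $p=x_1x_2\cdots x_{2\sigma+3}$ and $q=y_1\,y\,y_2\,y\,y_3$. In any string of $L(p)$, two of the positions $2,4,\dots,2\sigma+2$ carry the same letter. Hence $L(p)\subseteq L(q)$. But $p\not\preceq q$, because no symbol occurs twice in $p$. □

The same method extends the compactness bounds of [10] and [11].

**Theorem 14.** *Each of the following statements holds if and only if $\sharp\Sigma\ge rk+2$.*

*(i) $L(P)\subseteq L(Q)$ implies $P\sqsubseteq Q$ for all $P\in\mathcal P_r^+$ and all $Q\in\mathcal{RP}^k$ whose patterns have no adjacent variables.*

*(ii) $(r,k)$-compactness holds when $L$ and $\preceq$ are defined by substitutions that may erase variables.*

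*Proof.* Let $\sigma\ge rk+2$. We claim that every system with at most $rk$ holes has a solution. Discard the constraints without holes. For each remaining $(\rho,w)$, form the pair $(A,B)$ of the first and last symbols of $w$. Let $(a,b)$ avoid all these pairs, by Lemma 8. Put $z=a^Nb^N$, where $N$ exceeds every $|w|$.

Consider an occurrence of some $w$ that meets a copy of $z$. If it starts before that copy, it ends with $a$. If it ends after that copy, it starts with $b$. Both are excluded. So it lies inside $z$, starts with $a$ and ends with $b$, which is excluded too. This proves the claim.

In (i), Lemma 3 provides systems in which every occurrence of $x$ is a hole. In (ii), the proof of Lemma 3 applies with all $g_j=0$, and again every occurrence is a hole. In both cases any solution preserves escaping, and we eliminate the variables as in Theorem 6.

If $\sigma\le rk+1$, apply Lemma 7 to Example 2. The resulting $Q'$ has no adjacent variables, so (i) fails. The arguments for Lemma 7 and Example 2 remain valid with erasing substitutions, so (ii) fails as well. □

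## 5 Containment and Its Complexity

For regular $q$ and arbitrary $p$, the greedy test of Lemma 3 decides $p\preceq q$ in polynomial time. Theorem 11 therefore has the following consequence.

**Corollary 15.** *For $P\in\mathcal P_r^+$ and $Q\in\mathcal{RP}^k$ with $\sharp\Sigma\ge\tau(rk)$, the containment $L(P)\subseteq L(Q)$ is decidable in time polynomial in the total length of the patterns. The polynomial does not depend on $r$ or $k$.*

For $rk\ge3$, the next theorem concerns alphabets just one letter below this bound. We use the theorem of Downey and Fellows[4] that deciding whether a graph has a clique of size $\kappa$ is W[1]-hard in the parameter $\kappa$.

**Theorem 16.** *Fix $r\ge1$. The following problem is W[1]-hard in the parameter $k$: given an alphabet of $2rk-2$ letters, an $r$-regular pattern $p$ and $Q\in\mathcal{RP}^k$, decide whether $L(p)\not\subseteq L(Q)$. In particular, it has no polynomial time algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$.*

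*Proof.* Let $G$ be a graph on $\{1,\dots,N\}$, and let $\kappa\ge2$. We may assume that $\kappa+2=rk$ for an integer $k$: add fewer than $r$ vertices adjacent to all others, and increase $\kappa$ by their number. Put $n=\kappa+1$ and $M=\kappa N$.

*A game with counters.* There are $n$ counters, initially zero. Round $t$ is specified by sets $U_{t,1},\dots,U_{t,n}$ of nonnegative integers. The player picks an index $i$, and counter $i$ increases by one if its value lies in $U_{t,i}$. A round is *forced* if each of its sets contains all nonnegative integers. The rounds come in three phases.

1. There are $M$ forced rounds.
2. There is one round for each $i<i'\le\kappa$ and each $(u,u')\in\{0,\dots,M\}^2$ such that $\{u,u'\}$ is not an edge of $G$. In it, $U_{t,i}=\{u\}$ and $U_{t,i'}=\{u'\}$, and the other sets contain all nonnegative integers.
3. There are $\kappa M$ forced rounds.

The player wins if every counter ends with value at most $M$.

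There are $nM$ forced rounds, so a winning play increases no counter in phase 2. Let $u_1,\dots,u_\kappa$ be the values of the first $\kappa$ counters in that phase. If some $\{u_i,u_{i'}\}$ with $i<i'$ were not an edge, its round would force an increase. So these values form a clique of size $\kappa$.

Conversely, the vertices of such a clique have sum at most $M$. The player can put them on the first $\kappa$ counters in phase 1, spending the other increments on counter $n$. Every round of phase 2 can then be passed without an increase, and in phase 3 all counters can be brought to $M$. Thus the player can win exactly when $G$ has a clique of size $\kappa$.

*Encoding the game.* Let $T$ be the number of rounds, and put $R=T+M+1$. We use the $2n=2rk-2$ letters $a_1,b_1,\dots,a_n,b_n$ and the strings $s_i$ and $H(x)$ of Example 1. For $1\le i\le n$ and $1\le j\le R$, choose distinct strings $e_{i,j}$ of the form $b_1a_1^{\ell}b_1$ with $2\le\ell\le nR+1$. Call the $s_i$ and the $e_{i,j}$ *tokens*.

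For $i\le n$, let $q_i$ be the open regular pattern that lists the $R$ pairs of tokens
$$s_i,\ e_{i,1},\ \ s_i,\ e_{i,2},\ \ \dots,\ \ s_i,\ e_{i,R},$$
with a new variable between consecutive tokens and at both ends. To round $t$ we assign four groups of *items*, in this order:

- (a) the single item $H(x_t)$;
- (b) the tokens $e_{i,t+u}$ with $i\le n$, $u\in U_{t,i}$ and $t+u\le R$;
- (c) the tokens $s_1,\dots,s_n$;
- (d) all tokens $e_{i,j}$.

Let $p$ be the regular pattern that lists the items of rounds $1,\dots,T$, with the letter $b_1$ between consecutive items and at both ends. A substitution $\theta$ of letters for $x_1,\dots,x_T$ describes a play: the player picks $i$ in round $t$ if $x_t\theta\in\{a_i,b_i\}$.

*Claim.* In $p\theta$, every occurrence of a token lies within one item. A token item contains no other token, and $H(c)$ contains only the token $s_i$ with $c\in\{a_i,b_i\}$.

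*Proof of the claim.* Since $n\ge2$, the string $v_1$ is nonempty. So $a_1a_1$ occurs only within the items $e_{i,j}$, and the length of the run of $a_1$'s identifies the token.

An $a_1$ followed by the first letter of $v_1$ occurs only in the items $s_1$ and $H(c)$. These end with $b_1$, so an occurrence of $s_1$ stays within one of them.

For $i\ge2$, the token $s_i$ contains no $b_1$, so it cannot cross a separator. It clearly does not occur in any $e_{i',j}$. If it occurred in $s_j$ with $j\ne i$, it would occur in $v_j$ and hence in $H(x)$, contrary to (1). Finally, (1) determines which $s_i$ occurs in $H(c)$. ■

By the claim, $p\theta\in L(q_i)$ exactly when the tokens of $q_i$ can be found, in order, in distinct items. Match them greedily. We show by induction on $t$ that after round $t$ exactly $\min\{R,t+u\}$ pairs, and no further token, have been matched, where $u$ is the current value of counter $i$.

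Suppose that the counter has value $u$ before round $t$ and that the matching is not finished. The next pair is then $s_i,e_{i,t+u}$.

- If the player does not pick $i$, this pair is found in groups (c) and (d).
- If the player picks $i$ and $u\notin U_{t,i}$, it is found in groups (a) and (d).
- If the player picks $i$ and $u\in U_{t,i}$, it is found in groups (a) and (b). The following pair, if there is one, is found in groups (c) and (d).

Nothing more is matched in the round, which completes the induction. Hence $p\theta\in L(q_i)$ exactly when counter $i$ ends above $M$.

Let $Q=\{q_1,\dots,q_n,\ y_1y_2\cdots y_{|p|+1}\}$. It consists of $rk$ open patterns. The last one covers precisely those strings of $L(p)$ in which some variable receives more than one letter. So $L(p)\setminus L(Q)$ consists of the strings $p\theta$ for which $\theta$ describes a winning play.

Apply Lemma 7. If there is a winning play, its part (ii) gives $L(p')\not\subseteq L(Q')$. If there is none, its part (i) gives $L(p')\subseteq L(Q')$. For fixed $r$ the construction takes time $2^{O(\kappa)}N^{O(1)}$, and $k\le\kappa+2$. It is therefore a parameterized reduction from the clique problem. □

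## References

1. Angluin, D.: *Finding patterns common to a set of strings*, Journal of Computer and System Sciences **21** (1980) 46–62.
2. Arimura, H. and Shinohara, T.: *Compactness for unions of regular pattern languages*, RIMS Kokyuroku **950** (1996) 246–249 (in Japanese).
3. Arimura, H., Shinohara, T. and Otsuki, S.: *Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data*, in Proceedings of STACS 1994, Lecture Notes in Computer Science **775** (1994).
4. Downey, R.G. and Fellows, M.R.: *Fixed-parameter tractability and completeness II: On completeness for W[1]*, Theoretical Computer Science **141** (1995) 109–131.
5. Freydenberger, D.D. and Reidenbach, D.: *Bad news on decision problems for patterns*, Information and Computation **208** (2010) 83–96.
6. Gao, Z.: *The teaching complexity of erasing pattern languages with bounded variable frequency*, arXiv:1905.07737 (2019).
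7. Jiang, T., Salomaa, A., Salomaa, K. and Yu, S.: *Decision problems for patterns*, Journal of Computer and System Sciences **50** (1995) 53–63.
8. Sato, M., Mukouchi, Y. and Zheng, D.: *Characteristic sets for unions of regular pattern languages and compactness*, in Proceedings of ALT 1998, Lecture Notes in Artificial Intelligence **1501** (1998) 220–233.
9. Shinohara, T.: *Polynomial time inference of pattern languages and its applications*, in Proceedings of the 7th IBM Symposium on Mathematical Foundations of Computer Science (1982) 191–209.
10. Taketa, N., Uchida, T., Shoudai, T., Matsumoto, S., Suzuki, Y. and Miyahara, T.: *Compactness of finite union of regular patterns and regular patterns without adjacent variables* (cited from memory, for attribution only).
11. Uemura, J. and Sato, M.: *Compactness and learning of classes of unions of erasing regular pattern languages*, in Proceedings of ALT 2002, Lecture Notes in Artificial Intelligence **2533** (2002).
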